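\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{On the Query Complexity of Zeroth-Order Optimization\\ with Many Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) optimization can be sped up by priors, that is, by guesses of the gradient direction. Existing prior-guided estimators spend one query on each prior. We show that this is unnecessary: given $k$ arbitrary priors, $O(\sqrt k)$ queries suffice to find a direction almost as well aligned with the gradient as the best of them. We then determine how much priors can help any algorithm. Suppose that at each query point some unknown one of $k$ priors has squared cosine similarity at least $D\le 1/2$ with the gradient. The minimax number of queries to reach an $\epsilon$-stationary point of an $L$-smooth function on $\R^d$ with initial gap $\Delta$ is
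\[
\Theta\left(\min\left\{d,\ \frac{\log(1+D\sqrt k)}{D^2}\right\}\cdot\frac{L\Delta}{\epsilon^2}\right)
\]
whenever $L\Delta/\epsilon^2$ lies between a constant and $d/\log d$. The upper bound is attained by a greedy descent method that does not know $D$. The lower bound holds for all randomized algorithms with exact function values and directional derivatives. The same estimator also improves the known guarantees for convex and accelerated prior-guided optimization.
\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods minimize a function on $\R^d$ without access to its gradient, as is required for instance in black-box adversarial attacks. The random gradient-free (RGF) method needs $O(d)$ times as many queries as gradient descent needs gradients \cite{nesterov,ghadimi}. A common way to reduce this factor is to supply a \emph{prior}, such as an earlier gradient estimate \cite{ilyas,meier} or the gradient of a surrogate model \cite{guided,cheng19}. Cheng, Wu and Zhu \cite{cheng21} made the benefit precise. In their greedy descent framework, the progress of a step is proportional to the squared cosine similarity between the estimate and the gradient. Their prior-guided RGF (PRGF) estimator, which follows \cite{meier}, projects the gradient onto the span of the priors and a few random directions. With one prior of squared cosine similarity $D$, the factor $d$ becomes $\min\{d,1/D\}$.

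Often there are many candidate priors, coming from an ensemble of surrogates, a long history or a dictionary, and the useful one changes from step to step. PRGF queries all $k$ of them \cite{meier,cheng21}. The recent method of Ryabchenko, Qian and Mou \cite{hints}, which adapts to the quality of a $k$-dimensional hint on nonconvex problems, also makes at least $k$ queries per iteration. If only one prior is useful, querying all of them gives the factor $\min\{d,k/D\}$, so the benefit disappears as candidates are added. Two questions remain: \emph{what is the price of not knowing which prior is good?} and \emph{how many queries can priors save when all algorithms are allowed?}

In this paper, we answer both questions for smooth optimization. Up to absolute constants, the factor that replaces $d$ is $\min\{d,\Psi(k,D)\}$, where
\begin{equation}\label{eq:psi}
\Psi(k,D):=\frac{\log(1+D\sqrt k)}{D^2}\asymp
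\begin{cases}\sqrt k/D,& k\le D^{-2},\\ \log(2kD^2)/D^2,& k\ge D^{-2}.\end{cases}
\end{equation}

First, we give a tournament that competes with the best of $k$ priors in $O(\sqrt k)$ queries, with no assumption on the priors or the gradient. It does not have to identify the best prior. That prior can lose only if many other queries capture a sizeable part of the gradient, and then the projection onto those queries is itself a good estimate. Combining the tournament with a screening step gives the factor \eqref{eq:psi}. Screening alone is a standard random projection argument \cite{jl} and gives $O(\log k/D^2)$. For $k=\sqrt d$ and $D=1/\sqrt d$, neither this bound nor that of PRGF improves on $d$, whereas $\Psi\asymp d^{3/4}$.

The tournament borrows random group sums and successive elimination from sketching and adaptive sensing \cite{countsketch,haupt,ipw,malloy}. Sparse recovery has been used in ZO optimization when the gradient is sparse or compressible \cite{wang,zoro,grace}. Here the gradient may be dense, and the priors may be arbitrarily correlated.

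Then, we insert the estimator into the accelerated random search (ARS) framework of \cite{cheng21}. On convex problems this replaces the factor $d$ of ARS by $\sqrt{d\min\{d,\Psi\}}$.

Finally, we prove a matching lower bound for finding stationary points. It shows that PRGF is optimal for $k=1$ and that our method is optimal for every $k$. The proof uses a change of measure, as in lower bounds for adaptive sensing \cite{acd}, and the idea of revealing a hard function one piece at a time \cite{carmon}. Nonconvex ZO lower bounds without priors were studied recently in \cite{peng,xia}, and we claim no priority for that special case.

\section{Setups}\label{sec:setup}

\paragraph{Assumptions on the problem class}
The function $f:\R^d\to\R$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$. A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. Convexity is assumed only where stated.

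\paragraph{Oracle and priors}
A query is a pair $(x,v)$. The answer consists of $f(x)$, the directional derivative $\nabla f(x)^\top v$, and a list of unit vectors $p_1,\ldots,p_k$ chosen by a \emph{prior source}. As in \cite{cheng21,hints}, the priors may be random and may depend on the history. The source has \emph{quality} $D$ if every list satisfies
\[
\max_{j\le k}\,(\nabla f(x)^\top p_j)^2\ge D\|\nabla f(x)\|^2 .
\]
The cost of an algorithm is the expected number of queries until a query point is $\epsilon$-stationary. Our lower bound grants the whole answer. Our algorithms use only directional derivatives and one list per iteration. Like \cite{cheng21}, we regard a directional derivative as the limit of a finite difference.

\paragraph{Notation}
We write $\overline v=v/\|v\|$, and $P_A$ for the orthogonal projection onto a subspace $A$. Logarithms are natural. The letters $c$ and $K$, with or without subscripts, denote positive absolute constants, and $O(\cdot)$ hides only absolute constants. For $D>0$ let
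\[
q_*(k,D):=\frac{\log(1+D\sqrt k)}{D},\qquad\text{so that}\qquad \Psi(k,D)=\frac{q_*(k,D)}{D}.
\]
We set $q_*(k,0)=\sqrt k$ and $\Psi(k,0)=\infty$. The function $q_*(k,\cdot)$ is decreasing on $[0,\infty)$, and $q_*\ge\log2$ for $D\le1$. With $\gamma=D\sqrt k$, the inequalities $\gamma/(1+\gamma)\le\log(1+\gamma)\le\gamma/\sqrt{1+\gamma}$ give
\begin{equation}\label{eq:qstar}
\frac{\sqrt k}{1+\gamma}\le q_*(k,D)\le\sqrt{\frac{k}{1+\gamma}} .
\end{equation}

\section{Greedy descent with the tournament estimator}\label{sec:upper}

Fix a point with gradient $g\ne0$. If the directions queried there span $A$, then $P_Ag$ can be computed from the answers. This is the subspace estimator of \cite{meier,cheng21}. Its squared cosine similarity with $g$ is $C:=\|P_Ag\|^2/\|g\|^2$. We want to choose $A$ so that $C$ is large relative to the number of queries.

\subsection{The tournament}

The \emph{gain} of a query $v$ is the increase of $\|P_Ag\|^2$ when $v$ is added to $A$. Algorithm~\ref{alg:tour} tests groups of priors with one query each and refines the groups of largest gain.

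\begin{algorithm}[ht]
\caption{Tournament}\label{alg:tour}
\begin{algorithmic}[1]
\Require Unit vectors $p_1,\ldots,p_n$; integer $q\ge1$; span $A$ of earlier queries (possibly $\{0\}$).
\State Let $s_0$ be the least number in $\{1,4,16,\ldots\}$ with $s_0\ge n/q$, and let $s_l=s_0/4^l$;
\State Partition $\{1,\ldots,n\}$ into at most $q$ groups of size at most $s_0$;
\For{$l=0,1,\ldots$}
\For{each current group $B$}
\State Query $v=\sum_{j\in B}\xi_jp_j$, with fresh independent $\xi_j$ uniform on $[-1,1]$;
\State Record its gain and add $v$ to $A$;
\EndFor
\State \textbf{if} $s_l=1$ \textbf{then return} $P_Ag$;
\State Keep the $\lfloor q/2^{l+3}\rfloor$ groups of largest gain (all groups, if there are fewer);
\State Split each kept group into at most four groups of size at most $s_{l+1}$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Tournament; proof in Appendix~\ref{app:tour}]\label{thm:tour}
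Let $D=\max_{j\le n}(\overline g^\top p_j)^2>0$. Algorithm~\ref{alg:tour} makes at most $2q$ queries, and for every $\lambda\in(0,1)$,
\[
\Pr(C\le\lambda^2D)\le\frac{23\lambda}{1-\lambda}\cdot\frac{\sqrt n}{q}.
\]
\end{theorem}

Thus $O(\sqrt k/\varepsilon)$ queries give, with probability $0.9$, a cosine similarity at least $1-\varepsilon$ times that of the best of $k$ priors.

\textit{Sketch of the proof.}
Take $q$ of order $\sqrt n$. As long as $C$ is well below $D$, the best prior stays correlated with the part of $g$ not yet captured. Its group, of size $s$, then has gain at least of order $D/s$. All gains sum to at most $C$, so only $O(s)$ groups can do as well. The group size shrinks faster than the number of kept groups, which makes the failure probabilities summable.

\subsection{The T-PRGF estimator}

With $O(q)$ queries the tournament handles $q^2$ priors. When there are more, we use the random directions of PRGF to select $q^2$ of them. We call the result the tournament PRGF (T-PRGF) estimator. For $k=1$ it is the PRGF estimator.

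\begin{algorithm}[ht]
\caption{T-PRGF estimator with budget $q$}\label{alg:est}
\begin{algorithmic}[1]
\State Query independent $u_1,\ldots,u_q\sim\mathcal N(0,I_d)$, and let $A$ be their span;
\State $\hat g\leftarrow\sum_i(g^\top u_i)u_i$ and $\hat G\leftarrow\frac1q\sum_i(g^\top u_i)^2$;
\State Run Algorithm~\ref{alg:tour} on the $\min\{k,q^2\}$ priors with the largest $|\hat g^\top p_j|$;
\State \textbf{return} $P_Ag$ and $\hat C:=\|P_Ag\|^2/\hat G$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[T-PRGF; proof in Appendix~\ref{app:est}]\label{thm:est}
Let $D=\max_{j\le k}(\overline g^\top p_j)^2$ and $c_0=2^{-20}$. Algorithm~\ref{alg:est} makes at most $3q$ queries. If $q\ge256\,q_*(k,D)$, then $C\ge c_0D$ with probability at least $0.9$.
\end{theorem}

\subsection{Analysis of greedy descent}

The right budget depends on $D$, which is unknown and varies along the trajectory. Algorithm~\ref{alg:gd} doubles the budget until the observed value $\hat C$ justifies it.

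\begin{algorithm}[ht]
\caption{Greedy descent with T-PRGF}\label{alg:gd}
\begin{algorithmic}[1]
\Require Initial point $x_0$; $\hat L\ge L$.
\For{$t=0,1,\ldots$}
\State Obtain the priors $p_1,\ldots,p_k$ at $x_t$, and let $W$ be their span;
\State Run Algorithm~\ref{alg:est} independently for $q=256,512,\ldots$ until $q\ge256\,q_*(k,2\hat C/c_0)$ or $q\ge d$;
\State With the last $q$, query $q$ fresh standard Gaussian directions in $\R^d$ and $q$ in $W$;\label{line:extra}
\State Let $g_t$ be the projection of $\nabla f(x_t)$ onto the span of all directions queried at $x_t$;
\State $x_{t+1}\leftarrow x_t-g_t/\hat L$;
\EndFor
\end{algorithmic}
\end{algorithm}

Let $Q_t$ be the number of queries in iteration $t$, including the one that fetches the priors. Let $\E_t$ denote expectation given the history and these priors. Define
\[
C_t=\frac{\|g_t\|^2}{\|\nabla f(x_t)\|^2},\qquad
D_t=\max_j\big(\overline{\nabla f(x_t)}^\top p_j\big)^2,\qquad
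D_t^{\rm span}=\big\|P_W\overline{\nabla f(x_t)}\big\|^2,
\]
and $\Gamma_t=\min\{d,\ \Psi(k,D_t),\ k/D_t^{\rm span}\}$.

\begin{lemma}[Proof in Appendix~\ref{app:gd}]\label{lem:progress}
In Algorithm~\ref{alg:gd}, if $\nabla f(x_t)\neq0$, then $\E_t[Q_t]\le K\,\Gamma_t\,\E_t[C_t]$.
\end{lemma}

\begin{theorem}[Algorithm~\ref{alg:gd}; proof in Appendix~\ref{app:gd}]\label{thm:gd}
Let $\delta_t=f(x_t)-\inf f$. Define $T_\epsilon$ and $B_\epsilon$ in one of the following ways.
\begin{enumerate}
\item $T_\epsilon$ is the first $t$ with $\|\nabla f(x_t)\|\le\epsilon$, and $B_\epsilon=2\hat L\Delta/\epsilon^2$.
\item If $f$ is convex with a minimizer $x^*$ and $R=\sup_{f(x)\le f(x_0)}\|x-x^*\|<\infty$, then $T_\epsilon$ is the first $t$ with $\delta_t\le\epsilon$, and $B_\epsilon=1+2\hat LR^2/\epsilon$.
\item If $f$ is $\tau$-strongly convex and $\epsilon<\delta_0$, then $T_\epsilon$ is as in case 2, and $B_\epsilon=1+(\hat L/\tau)\log(\delta_0/\epsilon)$.
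\end{enumerate}
Then for every prior source,
\[
\E\sum_{t<T_\epsilon}\frac{Q_t}{\Gamma_t}\le KB_\epsilon .
\]
In particular, if the source has quality $D$, the expected number of queries before iteration $T_\epsilon$ is at most $K\min\{d,\Psi(k,D)\}B_\epsilon$.
\end{theorem}

\begin{remark}
The terms $d$ and $k/D_t^{\rm span}$ in $\Gamma_t$ are the costs per unit of progress of RGF and of querying every prior. Hence the guarantee of PRGF is retained, up to a constant factor, when the priors are useful only jointly.
\end{remark}

\section{Extension to the ARS framework}\label{sec:ars}

The accelerated framework of \cite{cheng21} uses a possibly biased estimator for the descent step and an unbiased one for the momentum step. Taking T-PRGF as the former gives the following result. Here the quality $D$ is an input.

\begin{theorem}[Proof in Appendix~\ref{app:ars}]\label{thm:ars}
Let $f$ be convex and $L$-smooth with a minimizer $x^*$, let $\|x_0-x^*\|\le R_0$, and let $0<\epsilon\le LR_0^2$. Given a source of quality $D$, one can find $x$ with $\E f(x)-f(x^*)\le\epsilon$ using
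\[
O\Big(\sqrt{d\min\{d,\Psi(k,D)\}}\cdot\sqrt{LR_0^2/\epsilon}\Big)\quad\text{queries.}
\]
\end{theorem}

Since $\Psi\le\sqrt k/D$, this is within a factor $O(k^{1/4})$ of the bound for a single prior of quality $D$.

\section{A matching lower bound}\label{sec:lower}

\begin{theorem}[Proof in Appendix~\ref{app:chain}]\label{thm:lower}
Let $k\ge1$, $0<D\le1/2$, $d\ge3$ and $K\le L\Delta/\epsilon^2\le d/\log d$. There are a random $L$-smooth function $f$ on $\R^d$ with $f(0)-\inf f\le\Delta$ and a prior source of quality $D$ with the following property. For every randomized algorithm, with probability at least $1/2$, none of the first
\[
\left\lceil c\,\min\{d,\Psi(k,D)\}\,L\Delta/\epsilon^2\right\rceil
\]
query points is $\epsilon$-stationary.
\end{theorem}

Together with Theorem~\ref{thm:gd} for $\hat L=L$, this gives our main result.

\begin{corollary}[Minimax query complexity]
Under the conditions of Theorem~\ref{thm:lower}, the minimax cost over all such functions and all sources of quality $D$ is $\Theta(\min\{d,\Psi(k,D)\}\,L\Delta/\epsilon^2)$.
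\end{corollary}

The difficulty is that the source must supply a useful prior at every query, whatever the algorithm has learned so far. We isolate this in a game.

\begin{definition}[Hiding game]
A referee holds a random vector $w\in\R^r$ and a subspace $S\subseteq\R^r$, initially $\{0\}$. In each round a player submits three vectors, chosen from its own randomness and the earlier announcements. The referee adds them to $S$, possibly together with other vectors. It then either resigns, or completes the round by announcing $S$, $P_Sw$ and unit vectors $e_1,\ldots,e_k\in S^\perp$. It may complete the round only if
\begin{equation}\label{eq:legal}
0.9\le\|w\|^2\le1.1,\qquad \|P_Sw\|^2\le\tfrac12,\qquad \max_j w^\top e_j\ge\sqrt{1.1D}.
\end{equation}
\end{definition}

\begin{proposition}[Proof in Appendix~\ref{app:game}]\label{prop:game}
For $k\ge1$ and $0<D\le1/2$, there are a dimension $r\le K_1\Psi(k,D)$ and a referee that always resigns eventually and, against every player, completes at least $c_1\Psi(k,D)$ rounds with probability at least $3/4$.
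\end{proposition}

\textit{Sketch of the proofs.}
The vector $w$ is Gaussian noise plus about $1/D$ planted vectors, each carrying a fraction of order $D$ of its energy. The referee shows one planted vector at a time, among $k-1$ decoys. It remains useful until the player locates it, which takes order $q_*$ rounds. For Theorem~\ref{thm:lower} we play order $L\Delta/\epsilon^2$ games in the same space $\R^r$. Winning a game reveals a random key of dimension $O(\log d)$, and the next game is invisible without that key.

A single game shows that the factor in Theorem~\ref{thm:gd} cannot be reduced in the convex cases either.

\begin{proposition}[Proof in Appendix~\ref{app:convex}]\label{prop:convex}
Let $k\ge1$, $0<D\le1/2$ and $d\ge K$. There are a random function $f(x)=\frac12\|x\|^2-w^\top x$ on $\R^d$ and a source of quality $D$ such that, for every randomized algorithm, with probability at least $3/4$ the first $\lceil c\min\{d,\Psi(k,D)\}\rceil$ query points satisfy $f(x)-\inf f>\frac13(f(0)-\inf f)$.
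\end{proposition}

\section{Conclusion and discussion}

We determined the query complexity of finding stationary points with $k$ priors of which one is useful. The price of not knowing which one is of order $\sqrt k$ until $k$ reaches $D^{-2}$, and it grows logarithmically from there, until the total cost reaches that of RGF.

The results have the following limitations: 1) the constants are far from optimized, and we have not run experiments; 2) the upper bounds use exact directional derivatives; 3) the source in the lower bound depends on the history and each list costs a query, so a fixed surrogate that can be evaluated for free may help more; and 4) for convex problems we do not determine the optimal joint dependence on $k$, $D$ and the condition number.

\appendix

\section{Supplemental materials for Section~\ref{sec:upper}}

\subsection{Proof of Theorem~\ref{thm:tour}}\label{app:tour}

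The number of queries is at most $q+\sum_{l\ge0}4q/2^{l+3}=2q$.

Normalize $\|g\|=1$, and let $p_*$ be a prior with $|g^\top p_*|=\sqrt D$. Let $e=g-P_Ag$ be the residual just before a query $v$. The gain of $v$ is $(e^\top v)^2/\|v-P_Av\|^2$ if $v\notin A$. If $v\in A$, both the gain and $e^\top v$ are zero. In either case,
\begin{equation}\label{eq:gain}
(e^\top v)^2\le \text{gain}\cdot\|v\|^2 .
\end{equation}

Suppose that $C\le\lambda^2D$ at the end. Then $\|P_Ag\|\le\lambda\sqrt D$ throughout, so every residual satisfies
\begin{equation}\label{eq:res}
|e^\top p_*|\ge(1-\lambda)\sqrt D .
\end{equation}
In particular $p_*\notin A$. Apart from the null event that a coefficient is zero, the group of $p_*$ is therefore discarded at some level $l$. This forces $s_0>1$, and so $s_0<4n/q$. At that level, at least $\lfloor q/2^{l+3}\rfloor+1\ge q/2^{l+3}$ groups, counting that of $p_*$, have gain at least as large as its gain. All gains sum to at most $\lambda^2D$. By \eqref{eq:gain}, the query $v$ of the group of $p_*$ satisfies
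\begin{equation}\label{eq:small}
|e^\top v|\le t_l\|v\|,\qquad t_l:=\lambda\sqrt{2^{l+3}D/q}.
\end{equation}

It remains to bound, for each $l$, the probability that the group of $p_*$ is queried at level $l$ and both \eqref{eq:res} and \eqref{eq:small} hold. Condition on everything before this query, which fixes $e$, and assume \eqref{eq:res}. Write $v=\xi p_*+v'$, where $\xi$ is uniform on $[-1,1]$ and independent of $v'$. We have $\|v\|\le1+\|v'\|$. Given $v'$, inequality \eqref{eq:small} thus confines $\xi$ to an interval of length $2t_l(1+\|v'\|)/|e^\top p_*|$. Since $\E\|v'\|^2\le(s_l-1)/3$, the probability is at most
\[
\frac{t_l\big(1+\sqrt{(s_l-1)/3}\big)}{(1-\lambda)\sqrt D}
\le\frac{t_l\sqrt{4s_l/3}}{(1-\lambda)\sqrt D}
\le\frac{\lambda}{1-\lambda}\cdot\frac{\sqrt n}{q}\cdot\sqrt{\frac{128}{3}}\;2^{-l/2}.
\]
Summing over $l$ proves the theorem, because $\sqrt{128/3}/(1-2^{-1/2})<23$. \qed

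\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}

The query count follows from Theorem~\ref{thm:tour}. Assume $D>0$ and $\|g\|=1$, and let $p_*$ be a best prior. Call $p_j$ \emph{poor} if $|g^\top p_j|<\sqrt D/2$. We first bound the probability that all selected priors are poor. This can happen only if $k>q^2$.

Let $Y^2=\sum_i(g^\top u_i)^2$, a chi-squared variable with $q$ degrees of freedom. Splitting each $u_i$ into its components along and orthogonal to $g$ gives
\[
\hat g/Y=Yg+z,\qquad z\sim\mathcal N(0,I-gg^\top).
\]
Since $q\ge256\log2$, Chebyshev's inequality gives $\Pr(Y<\sqrt q/2)\le32/(9q)<0.03$. Put $t=\sqrt{qD}/8$. For each $j$ we have $\Pr(|z^\top p_j|\ge t)\le e^{-t^2/2}=e^{-qD/128}$.

Suppose that $Y\ge\sqrt q/2$ and $|z^\top p_*|<t$. A poor prior whose score is at least that of $p_*$ has $|z^\top p_j|\ge Y\sqrt D/2-t\ge t$. If all selected priors are poor, there are $q^2$ such priors. By Markov's inequality, the probability that all selected priors are poor is at most
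\[
0.03+\Big(1+\frac k{q^2}\Big)e^{-qD/128}
\le0.03+2\Big(\frac{\sqrt k}{q}\,e^{-qD/256}\Big)^2
\le0.03+\frac2{256^2}.
\]
The last step uses $q\ge256q_*$, the identity $e^{-q_*D}=1/(1+\gamma)$, and \eqref{eq:qstar}.

Otherwise the tournament receives at most $q^2$ priors, one of which has squared cosine similarity at least $D/4$. Theorem~\ref{thm:tour} with $\lambda=1/400$ gives $C>D/640000\ge c_0D$, except with probability $23/399<0.06$. The total failure probability is below $0.1$. \qed

\subsection{Proofs of Lemma~\ref{lem:progress} and Theorem~\ref{thm:gd}}\label{app:gd}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
We condition on the history and the priors, and drop the index $t$. Let $\hat q$ be the last budget. The budgets sum to at most $2\hat q$, so $Q\le8\hat q+1\le9\hat q$.

The stopping rule and $q_*\le\sqrt k$ give $\hat q\le256d$ and $\hat q\le512\sqrt k\le512k$. In an $n$-dimensional space, $q$ Gaussian directions capture in expectation the fraction $\min\{1,q/n\}$ of the squared norm of a fixed vector. Line~\ref{line:extra} therefore ensures
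\[
\E[C]\ge\frac{\E[\hat q]}{256d}\qquad\text{and}\qquad\E[C]\ge\frac{D^{\rm span}\,\E[\hat q]}{512k}.
\]

It remains to show $\E[\hat q]=O(\Psi(k,D))\,\E[C]$ for $D>0$. Let $\sigma=\Pr(C\ge c_0D/4)$. Let $q_1$ be the least budget in the doubling sequence with $q_1\ge256q_*(k,D)$. Then $q_1\le512q_*(k,D)$. Call a run \emph{accurate} if $\hat G/\|g\|^2\in[1/2,2]$. By Chebyshev's inequality, a run that takes place is inaccurate with probability at most $8/q\le1/32$. We bound three contributions to $\E[\hat q]$.

\emph{The last run is inaccurate.} This contributes at most $1/32$ times the expected sum of the budgets, hence at most $\E[\hat q]/16$.

\emph{The last run is accurate and $\hat q<q_1$.} If $\hat q\ge d$, then $C=1$. Otherwise $256q_*(k,2\hat C/c_0)\le\hat q<256q_*(k,D)$, so $2\hat C/c_0>D$ and $C\ge\hat C/2>c_0D/4$. This case contributes at most $q_1\sigma$.

\emph{The last budget satisfies $\hat q\ge q_1$.} By Theorem~\ref{thm:est}, with probability at least $3/4$ a run with $q\ge q_1$ is accurate and captures a fraction at least $c_0D$. Then $2\hat C/c_0\ge D$ and the doubling stops. If $\pi$ is the probability of reaching $q_1$, it follows that $\sigma\ge3\pi/4$, and that $2^iq_1$ is reached with probability at most $4^{-i}\pi$. This case contributes at most $2q_1\pi\le\frac83q_1\sigma$.

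Adding the three cases gives $\E[\hat q]\le4q_1\sigma$. Since $\E[C]\ge\sigma c_0D/4$ and $q_1\le512D\Psi(k,D)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Since $g_t$ is a projection of $\nabla f(x_t)$, smoothness gives the descent inequality used in \cite{cheng21}:
\[
\delta_{t+1}\le\delta_t-\frac{C_t}{2\hat L}\|\nabla f(x_t)\|^2 .
\]
We claim that $\sum_{t<T_\epsilon}C_t\le B_\epsilon$ on every trajectory. In case 1, this follows by summation. In case 2, convexity gives $\|\nabla f(x_t)\|\ge\delta_t/R$, hence $1/\delta_{t+1}\ge1/\delta_t+C_t/(2\hat LR^2)$. In case 3, we have $\|\nabla f(x_t)\|^2\ge2\tau\delta_t$, hence $\log(\delta_t/\delta_{t+1})\ge\tau C_t/\hat L$. In these two cases we sum over the steps with $\delta_{t+1}>\epsilon$, and use $C_t\le1$ for the last step.

The event $\{t<T_\epsilon\}$ and $\Gamma_t$ are fixed under $\E_t$. Lemma~\ref{lem:progress} therefore gives
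\[
\E\sum_{t<T_\epsilon}Q_t/\Gamma_t\le K\,\E\sum_{t<T_\epsilon}C_t\le KB_\epsilon.\qedhere
\]
\end{proof}

\section{Supplemental materials for Section~\ref{sec:ars}}\label{app:ars}

We use the following case of \cite[Theorem~5]{cheng21}. Let $f$ be convex and $L$-smooth, and fix $\theta>0$. Set $m_0=x_0$ and $\gamma_0=L$. Let $\alpha_t>0$ solve $\alpha_t^2=\theta(1-\alpha_t)\gamma_t$, put $\gamma_{t+1}=(1-\alpha_t)\gamma_t$, and update
\[
y_t=(1-\alpha_t)x_t+\alpha_tm_t,\qquad x_{t+1}=y_t-g_1/L,\qquad m_{t+1}=m_t-(\theta/\alpha_t)g_2 .
\]
Suppose that $g_1$ is the projection of $\nabla f(y_t)$ onto a random line, that $\E_t[g_2]=\nabla f(y_t)$, and that $\theta L\,\E_t\|g_2\|^2\le\E_t\|g_1\|^2$. Then
\[
\E[\delta_T]\le\Big(1+\tfrac T2\sqrt{L\theta}\Big)^{-2}\Big(\delta_0+\tfrac L2R_0^2\Big)\le\frac{4R_0^2}{\theta T^2}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:ars}]
If $d\le512\Psi$, query the whole gradient, and take $g_1=g_2=\nabla f(y_t)$ and $\theta=1/L$. This uses $O(d\sqrt{LR_0^2/\epsilon})$ queries.

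Otherwise let $q=\lceil256q_*(k,D)\rceil\le512D\Psi<d$. Let $g_1$ be the output of Algorithm~\ref{alg:est}. It is the projection of $\nabla f(y_t)$ onto its own direction, and $\E_t\|g_1\|^2\ge0.9c_0D\|\nabla f(y_t)\|^2$ by Theorem~\ref{thm:est} and the monotonicity of $q_*$. Let $g_2$ be $d/q$ times the projection of $\nabla f(y_t)$ onto a uniformly random $q$-dimensional subspace. It is unbiased, with second moment $(d/q)\|\nabla f(y_t)\|^2$. We may thus take $\theta=0.9c_0Dq/(Ld)$ and $T=\lceil2R_0/\sqrt{\theta\epsilon}\rceil$. The number of queries is $O(qT)=O(\sqrt{dq/D}\sqrt{LR_0^2/\epsilon})$, and $q/D=O(\Psi)$.
\end{proof}

\section{Supplemental materials for Section~\ref{sec:lower}}

We use four standard facts.
\begin{itemize}
\item[(F1)] Suppose that independent standard Gaussian vectors $Z_1,\ldots,Z_p$ are observed only through their inner products with adaptively chosen directions, up to a bounded stopping time. The choices may use independent randomness. Let $S$ be the span of the directions. Given the observations and that randomness, the $P_{S^\perp}Z_j$ are independent standard Gaussian vectors in $S^\perp$. Moreover, $\E\|P_SZ_j\|^2=\E\dim S$. Both claims follow by orthonormalizing the directions and conditioning on one coordinate at a time.
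\item[(F2)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ \cite{blm}.
\item[(F3)] An $n\times\nu$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt\nu$ \cite{vershynin}.
\item[(F4)] If $z$ is uniform on the unit sphere of $\R^n$, $u$ is a fixed unit vector and $0\le t<1$, then $\Pr(u^\top z\ge t)\le e^{-nt^2/2}$ \cite{ball}.
\end{itemize}

\subsection{Locating a planted vector}

Fix $k$ and $D\le1/2$, and write $q_*=q_*(k,D)$. Let $\eta>0$ be a sufficiently small absolute constant. In this subsection and the next, constants in $O(\cdot)$ do not depend on $\eta$. Put
\begin{equation}\label{eq:params}
m=\lfloor\eta^2q_*\rfloor,\qquad r=\left\lceil\frac{m+1}{\eta^3D}\right\rceil .
\end{equation}

\begin{lemma}\label{lem:planted}
Let $H$ be a Euclidean space with $3m\le\dim H\le r$, and let $\mu^2\le7D$. Let $a_1,\ldots,a_k,z$ be standard Gaussian vectors in $H$ and let $J$ be uniform on $\{1,\ldots,k\}$, all independent. A player sees $a_1,\ldots,a_k$ and adaptively chooses orthonormal $v_1,\ldots,v_{3m}\in H$, observing $Y_t=v_t^\top(\mu a_J+z)$ after choosing $v_t$. Let $V$ be their span. Then
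\[
\Pr\big(\|P_Va_J\|^2>0.01r\big)\le0.09 .
\]
\end{lemma}

\begin{proof}
We may assume that the player is deterministic and that $m\ge1$. Then $q_*\ge\eta^{-2}$ and $r\le3m/(\eta^3D)$. Write $m'=3m$, $\gamma=D\sqrt k$ and $\ell=\log(1+\gamma)=Dq_*$. Define
\[
\nu=\left\lfloor\frac{k}{400(1+\gamma)}\right\rfloor,\qquad
\Lambda=\frac{3m'r}{\nu}+3m'+36\log\frac{ek}{\nu}.
\]
By \eqref{eq:qstar}, $k/(1+\gamma)\ge q_*^2\ge400$. Hence
\begin{equation}\label{eq:nu}
\nu\ge\frac{k}{800(1+\gamma)}\ge\frac{q_*^2}{800},\qquad \log\frac{ek}\nu\le8+\ell .
\end{equation}
We have $m/\nu=O(\eta^2)$, $m/r\le\eta^3$ and $r\ge\max\{\eta^{-3},\ell/\eta\}$. Therefore $\Lambda=O(\eta)r\le0.01r$, and it suffices to bound the probability that $\|P_Va_J\|^2>\Lambda$.

\emph{Step 1: no subspace is close to many of the vectors.}
For a set $I$ of $\nu$ indices, let
\[
\Phi_I=\max_{\dim U=m'}\Big(\sum_{j\in I}\|P_Ua_j\|^2\Big)^{1/2}.
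\]
This is a $1$-Lipschitz function of the matrix $(a_j)_{j\in I}$, and it is at most $\sqrt{m'}$ times the operator norm of that matrix. Apply (F2) and (F3) with $t^2=12\nu\log(ek/\nu)$, and take a union bound over at most $(ek/\nu)^\nu$ sets. Except with probability $e^{-5}$, every $I$ satisfies
\[
\Phi_I^2\le\big(\sqrt{m'r}+\sqrt{m'\nu}+t\big)^2\le\nu\Lambda .
\]
Fix $a_1,\ldots,a_k$ with this property. For every subspace $U$ of dimension $m'$, fewer than $\nu$ indices have $\|P_Ua_j\|^2>\Lambda$.

\emph{Step 2: a stopped change of measure.}
Let $\mathbb P_j$ be the law of the observations given $J=j$. Under it, $Y_t$ is conditionally $\mathcal N(\theta_t,1)$, where $\theta_t=\mu v_t^\top a_j$. Let $\mathbb P_0$ be the law under which the $Y_t$ are independent $\mathcal N(0,s^2)$, where $s^2=1+600\mu^2$. Let $E_j=\{\|P_Va_j\|^2>\Lambda\}$. Step 1 gives $\sum_j\mathbb P_0(E_j)\le\nu$.

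Let $T_j$ be the first $t$ with $\sum_{i\le t}(v_i^\top a_j)^2>\Lambda$, or $m'+1$ if there is none. Let $Z_j$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ for $Y_1,\ldots,Y_{T_j-1}$. The event $\{T_j=t\}$ is determined by $Y_1,\ldots,Y_{t-1}$, and $E_j=\{T_j\le m'\}$. Hence $\mathbb P_j(E_j)=\E_0[Z_j1_{E_j}]$.

The likelihood ratio of $\mathcal N(\theta,1)$ to $\mathcal N(0,s^2)$ has, under the latter, second moment
\[
\frac{s^2}{\sqrt{2s^2-1}}\exp\Big(\frac{\theta^2}{2s^2-1}\Big)\le s\,e^{\theta^2/s^2}.
\]
Successive conditioning gives $\E_0\big[Z_j^2\prod_{t<T_j}s^{-1}e^{-\theta_t^2/s^2}\big]\le1$. Also $\sum_{t<T_j}\theta_t^2\le\mu^2\Lambda$, so $\E_0Z_j^2\le s^{m'}e^{\mu^2\Lambda/s^2}$. Using $\log s\le300\mu^2$ and $\mu^2/s^2\le\min\{\mu^2,1/600\}$, we get
\[
\log\E_0Z_j^2\le303\mu^2m'+\frac{3\mu^2m'r}{\nu}+0.06\log\frac{ek}\nu .
\]
The first term is $O(Dm)=O(\eta^2\ell)$. By \eqref{eq:nu}, the second is $O(\eta^{-3}m^2/q_*^2)=O(\eta)$, and the third is at most $0.48+0.06\ell$. Thus $\E_0Z_j^2\le e^{1+\ell}=e(1+\gamma)$. By the Cauchy--Schwarz and Jensen inequalities,
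\[
\frac1k\sum_j\mathbb P_j(E_j)\le\sqrt{e(1+\gamma)\,\nu/k}\le\sqrt{e/400}.
\]
Finally, $e^{-5}+\sqrt{e/400}<0.09$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:game}}\label{app:game}

\paragraph{The referee}
Take $m$ and $r$ from \eqref{eq:params}. Since $q_*\ge\log2$, we have $r\le K_1\Psi$ once $\eta$ is fixed. Let
\[
\beta=\sqrt{3D/2},\qquad M=\lceil1/(75D)\rceil .
\]
Then $M\le1/D$ and $M\beta^2\le0.02+\beta^2\le0.77$. If $M\ge2$, then $\beta^2<0.02$ and $M\beta^2\le0.04$. Draw independent standard Gaussian vectors $\xi,a^{(1)},\ldots,a^{(M)}$ in $\R^r$, and define $w$ by
\[
\sqrt r\,w=\sqrt{1-M\beta^2}\;\xi+\zeta,\qquad \zeta=\beta\sum_{s=1}^Ma^{(s)} .
\]

The referee works in stages $s=1,\ldots,M$. To open stage $s$, it draws a uniform index $J$ and forms a list of $k$ vectors, with $a^{(s)}$ in position $J$ and fresh standard Gaussian vectors elsewhere. At any time, $e_j$ denotes the normalized projection onto $S^\perp$ of the $j$-th vector of the current list. If that projection is zero, $e_j$ is a unit vector of $S^\perp$ determined by $S$. The stage is \emph{exhausted} if it has already completed $m+1$ rounds, or $a^{(s)}\in S$, or $w^\top e_J<\sqrt{1.1D}$.

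In each round the referee adds the player's vectors to $S$. In the first round it then opens stage 1. While the current stage $s$ is exhausted, it adds $a^{(s)}$ to $S$ and opens the next stage, or resigns if $s=M$. Once it has a stage that is not exhausted, it makes its announcement.

This ensures the third condition in \eqref{eq:legal}. We analyze the procedure as described, against a player who never stops. The actual referee follows it, but resigns instead of making any announcement that would violate one of the first two conditions. At all times,
\begin{equation}\label{eq:dim}
\dim S\le3\big(M(m+1)+1\big)+M\le7M(m+1)\le7\eta^3r .
\end{equation}

\paragraph{One stage}
Condition on the past at the moment when stage $s$ is about to open, including the player's randomness and the lists and indices of the earlier stages. Let $H=S^\perp$ at that moment. So far, $\xi,a^{(s)},\ldots,a^{(M)}$ have been used only through inner products with adaptively chosen directions spanning $S$. Indeed, the tests of an earlier stage $s'$ need only $P_Sw$ and $w^\top a^{(s')}$, and $a^{(s')}$ now belongs to $S$.

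Let $a_1,\ldots,a_k$ be the projections of the new list onto $H$. By (F1),
\[
\sqrt r\,P_Hw=\beta a_J+\sigma z,\qquad\sigma^2=1-s\beta^2\in[0.23,1],
\]
where $a_1,\ldots,a_k,z,J$ are distributed as in Lemma~\ref{lem:planted}. The ratio $\mu=\beta/\sigma$ satisfies $\mu^2\le7D$.

Consider the continuation in which the referee skips its tests and completes $m+1$ rounds in this stage. The vectors of the first of these rounds are already in $S$. The announcements are determined by the past, by $a_1,\ldots,a_k$, and by the inner products of $P_Hw$ with the remaining $3m$ submitted vectors. Project these vectors onto $H$ and orthonormalize them, replacing dependent ones by new directions. This defines a player as in Lemma~\ref{lem:planted}, with span $V$. Call the stage \emph{good} if
\[
\|P_Va_J\|^2\le0.01r,\qquad\|a_J\|^2\ge0.96r,\qquad\|P_{V+\R a_J}z\|\le0.1\beta\sqrt r .
\]
The first condition fails with probability at most $0.09$. The second fails with probability $O(1/r)=O(\eta^3)$, by \eqref{eq:dim} and Chebyshev's inequality. For the third, (F1) applied given the list and $J$ yields $\E\|P_{V+\R a_J}z\|^2\le3m+1$. Since $\beta^2r\ge(m+1)/\eta^3$, it fails with probability $O(\eta^3)$. So the stage is good with probability at least $0.9$.

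In a good stage, in each round of the continuation, $\|P_{S^\perp}a^{(s)}\|^2\ge0.95r$ and $e_J\in V+\R a_J$. Hence
\[
w^\top e_J\ge\beta\big(\sqrt{0.95}-0.1\big)\ge\sqrt{1.1D}.
\]
All the skipped tests would be passed. A good stage therefore coincides with its continuation and completes $m+1$ rounds.

\paragraph{All stages}
By Markov's inequality, more than $M/2$ stages are good with probability at least $0.8$. By Chebyshev's inequality, and by (F1) and \eqref{eq:dim} applied to the final $S$, the following hold except with probability $O(\eta^3)$:
\[
0.9\le\|w\|^2\le1.1,\qquad\|\zeta\|^2\le1.05M\beta^2r,\qquad\|P_S\xi\|\le0.4\sqrt r\ \text{ at all times}.
\]
With probability at least $3/4$, all these events occur. We claim that then $\|P_S\zeta\|\le0.3\sqrt r$ at every announcement. If $M\ge2$, this follows from $\|\zeta\|^2\le0.042r$. If $M=1$, the only stage is good, so $\|P_S\zeta\|^2\le\beta^2(1.05-0.95)r\le0.075r$.

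Thus $\|P_Sw\|\le0.7$, and every announcement satisfies \eqref{eq:legal}. The actual referee then completes at least $M(m+1)/2\ge\eta^2\Psi/150$ rounds. \qed

\subsection{From the game to priors, and proof of Proposition~\ref{prop:convex}}\label{app:convex}

\paragraph{Fitting the game into $\R^d$}
A source of quality $D'\ge D$ with $k'\le k$ priors gives one of quality $D$ with $k$ priors, by repetition. Raising $D$ to $1/2$ decreases $\Psi$ continuously. Lowering $k$ by one decreases it by a factor of at most $\sqrt2$, and $\Psi(1,1/2)<2$. Suppose that $d\ge4K_1$. If $\Psi(k,D)>d/(2K_1)$, we can therefore pass to a pair with $d/(4K_1)\le\Psi(k',D')\le d/(2K_1)$. So in both remaining proofs we may assume that
\begin{equation}\label{eq:fit}
r\le K_1\Psi\le d/2,
\end{equation}
and prove the bounds with $\Psi$ in place of $\min\{d,\Psi\}$. We take $K_1\ge1\ge c_1$.

If $\|w\|^2\notin[0.9,1.1]$, the referee resigns in the first round. In that case we replace $w$ by a fixed unit vector when defining the objective. Below, $S^\perp$ is the complement of $S$ within $\R^r$, viewed as a subspace of $\R^d$.

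\begin{lemma}\label{lem:priors}
Suppose that \eqref{eq:legal} holds and that $g=b-\alpha P_{S^\perp}w\ne0$, where $\alpha\ge0$ and $b$ is orthogonal to $S^\perp$. Then the vectors $p_j=\overline{b-\alpha\sqrt{1.1D}\,e_j}$ satisfy $\max_j(g^\top p_j)^2\ge D\|g\|^2$.
\end{lemma}

\begin{proof}
Choose $j$ with $w^\top e_j\ge\sqrt{1.1D}$, and let $u=b-\alpha\sqrt{1.1D}\,e_j$. Then $g^\top u\ge\|b\|^2+1.1D\alpha^2=\|u\|^2$. So $(g^\top\overline u)^2\ge\|u\|^2\ge D(\|b\|^2+1.1\alpha^2)\ge D\|g\|^2$.
\end{proof}

The case $g=0$ occurs only if $b=0$ and $\alpha=0$, and we then use a fixed list.

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Given a query $(x,v)$, submit the $\R^r$-components of $x$ and $v$, and the zero vector. If the round is completed, then $f(x)$ and $\nabla f(x)^\top v$ are determined by the announcement. So are the priors of Lemma~\ref{lem:priors}, with $b=x-P_Sw$ and $\alpha=1$. After the referee resigns, the source returns the true gradient direction. Any algorithm thus acts as a player, and Proposition~\ref{prop:game} applies. In every completed round,
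\[
f(x)-\inf f\ge\tfrac12\|P_{S^\perp}w\|^2\ge\tfrac12\big(\|w\|^2-\tfrac12\big)\ge\tfrac49\big(f(0)-\inf f\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:chain}

\subsubsection{The hard function}

Let $T=\lfloor c_2L\Delta/\epsilon^2\rfloor$ and $n=\lceil4\log(10d^3)\rceil$. We choose $c_2$ small, and then the constant $K$ of the theorem large. This gives $T\ge1$, $Tn\le d/2$ and $d\ge4K_1$. By \eqref{eq:fit}, it suffices to work with points $X=(x,y_1,\ldots,y_T)\in\R^r\times(\R^n)^T$ and to ignore the other coordinates.

Take $T$ independent copies of the referee, with vectors $w_1,\ldots,w_T$. Take independent \emph{keys} $z_1,\ldots,z_T$, uniform on the unit sphere of $\R^n$. Define
\[
\phi_i=\|x\|^2-2w_i^\top x+1,\qquad\rho_i=\|y_i-z_i\|^2,\qquad\pi(u)=\tfrac12\max\{\|u\|-2,0\}^2 .
\]
Note that $\phi_i$ differs from $\|x-w_i\|^2$ by at most $0.1$. Fix nonnegative, nonincreasing $C^\infty$ functions $\chi,\psi,h$ on $\R$ such that
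\begin{itemize}
\item $\chi=1$ on $(-\infty,0.3]$ and $\chi=0$ on $[0.4,\infty)$;
\item $\psi'=-1$ on $[0.3,0.4]$ and $\psi=0$ on $[0.5,\infty)$;
\item $h'=-1$ on $[-1,20]$ and $h=0$ on $[21,\infty)$.
\end{itemize}
With the convention $\chi(\rho_0)=1$, let
\begin{gather*}
\Omega=\sum_{j=1}^T\big(\pi(y_j)-\psi(\rho_j)\big)-\sum_{j=1}^{T-1}\chi(\rho_{j+1})h(\rho_j),\\
a_i=\chi(\rho_{i-1})\big(1-\chi(\rho_i)\big),\qquad G_i=-h(\phi_i)-\chi(\phi_i)h(\rho_i),\qquad
G=\frac{\sum_{i=1}^Ta_iG_i}{1+\sum_{i=1}^Ta_i},\\
F=\Omega+\pi(x)+\omega G,
\end{gather*}
where $\omega\in(0,1]$ is a small absolute constant. The term $\Omega$ has a large gradient unless the keys that are in place form an initial segment $1,\ldots,i-1$. In that case $G_i$ pulls $x$ towards $w_i$, and then pulls $y_i$ towards $z_i$.

\begin{lemma}\label{lem:hard}
There are absolute constants $\omega,L_0,\Delta_0>0$ such that $F$ is $L_0$-smooth, $F(0)-\inf F\le\Delta_0T$, and $\|\nabla F(X)\|>\omega/3$ whenever $\rho_T>0.4$.
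\end{lemma}

\begin{proof}
\emph{Smoothness and gap.}
Each of $\chi,\psi,h$, composed with $\phi_i$ or $\rho_i$, is a function of one block that vanishes outside a ball of radius $O(1)$. So these compositions, and also $a_i$ and $G_i$, are $O(1)$ together with their first two derivatives. The function $\pi$ is $1$-smooth, and each block occurs in at most four terms of $\Omega$. Hence $\Omega+\pi(x)$ is $O(1)$-smooth.

Let $A=\sum_ia_i$. Since $a_i$ is nonnegative and $O(1)$-smooth, $\|\nabla a_i\|^2=O(a_i)$. Each block occurs in at most two of the $a_i$. For every unit vector $u$, it follows by the Cauchy--Schwarz inequality that
\[
\sum_i|\nabla a_i^\top u|=O(\sqrt A),\qquad\sum_i|u^\top\nabla^2a_i\,u|=O(1).
\]
Thus $A$ and $\sum_ia_iG_i$, and their first two derivatives along $u$, are $O(1+A)$. By the quotient rule, $G$, $\nabla G$ and $\nabla^2G$ are $O(1)$. This proves smoothness. The gap is $O(T)$ because $\pi\ge0$, $\pi(0)=0$, and the other $O(T)$ terms are bounded. We fix $\omega$ so that $\omega\|\nabla G\|\le1/2$ everywhere.

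\emph{Gradient.}
Apart from its $\pi$ terms, $\Omega$ is nondecreasing in each $\rho_j$. So $\nabla_{y_j}\Omega=\nabla\pi(y_j)+2\alpha_j(y_j-z_j)$ with $\alpha_j\ge0$. The vector $\nabla\pi(y_j)$ is a nonnegative multiple of $y_j$ and vanishes unless $\|y_j\|>2$. Hence the two summands have a nonnegative inner product, and the norm of their sum is at least the norm of each. It follows that $\|\nabla\Omega\|\ge1$ in each of three cases:
\begin{itemize}
\item some $\|y_j\|\ge3$;
\item some $\rho_j\in[0.3,0.4]$, since then $\alpha_j\ge-\psi'(\rho_j)=1$;
\item some $j$ has $\|y_j\|<3$, $\rho_j>0.4$ and $\rho_{j+1}<0.3$, since then $\alpha_j\ge-h'(\rho_j)=1$.
\end{itemize}
In these cases the gradient of $F$ in the $y$ variables has norm at least $1/2$.

Suppose that none of them occurs and that $\rho_T>0.4$. Then there is an $i$ with $\rho_j<0.3$ for $j<i$ and $\rho_j>0.4$ for $j\ge i$. Near $X$ we have $G=G_i/2$, so
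\[
\nabla_xF=\nabla\pi(x)+\omega\big(-h'(\phi_i)-\chi'(\phi_i)h(\rho_i)\big)(x-w_i).
\]
Again the summands have a nonnegative inner product. If $\|x\|\ge3$, the norm is at least $1$. If $\|x\|<3$ and $\phi_i>0.3$, then $h'(\phi_i)=-1$ and the norm is at least $\omega\sqrt{0.2}$. If $\phi_i\le0.3$, then $\nabla_{y_i}F=\nabla\pi(y_i)+(2\alpha_i+\omega)(y_i-z_i)$ has norm at least $\omega\sqrt{0.4}$. All these bounds exceed $\omega/3$.
\end{proof}

\subsubsection{The prior source}

Let $F_i$ be obtained from the formula for $F$ by replacing with zero the factor $\chi(\phi_i)$ and all $\chi(\rho_l)$ and $\psi(\rho_l)$ with $l\ge i$. Then $F_i$ involves only $w_1,\ldots,w_i$ and $z_1,\ldots,z_{i-1}$. It depends on $w_i$ only through $\phi_i$, and it is nondecreasing in $\phi_i$. Its gradient in $x$ has the form
\[
\nabla_xF_i=u+\alpha(x-w_i),\qquad\alpha\ge0,
\]
where $u$ comes from $\pi(x)$ and $G_1,\ldots,G_{i-1}$, and does not depend on $w_i$.

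We first define a \emph{simulation}. It keeps a level $i$, initially $1$. Given a query $(X,v)$, it submits $x$, $u$ and the $\R^r$-component of $v$ to referee $i$. If that referee resigns, it increases $i$ and processes the same query again. It ends when $i>T$.

Suppose that the round is completed at level $i$. Since the three vectors lie in $S$,
\[
\nabla F_i(X)=b-\alpha P_{S^\perp}w_i,\qquad b\perp S^\perp,\qquad\nabla F_i(X)^\top v=b^\top v .
\]
Moreover $\phi_i$, and hence $F_i(X)$, $\alpha$ and $b$, are determined by the query, the announcement, $w_1,\ldots,w_{i-1}$ and $z_1,\ldots,z_{i-1}$. The simulation returns $F_i(X)$, $b^\top v$ and the priors of Lemma~\ref{lem:priors}.

Call a query answered at level $i$ \emph{lucky} if $\rho_l<1/2$ for some $l\ge i$. In a completed round $x\in S$, so $\phi_i\ge1-\|P_Sw_i\|^2\ge1/2$. If the query is not lucky, all factors removed from $F$ therefore vanish at $X$, together with their gradients. Hence $F(X)=F_i(X)$ and $\nabla F(X)=\nabla F_i(X)$. The simulated answer is then a correct answer for $F$, with priors of quality $D$. Also $\rho_T\ge1/2$, so $\|\nabla F(X)\|>\omega/3$ by Lemma~\ref{lem:hard}.

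The actual source follows the simulation until the first lucky query or the end of the simulation. From that query on, it returns the true gradient direction as every prior, or a fixed list if the gradient is zero. It has quality $D$, and the actual and simulated interactions agree up to that time.

\subsubsection{Counting the queries}

We may assume that the algorithm never stops. In the simulation, condition on its randomness, the keys, and the randomness of referees $1,\ldots,i-1$. The algorithm and the simulation together then form a player against referee $i$. By Proposition~\ref{prop:game}, fewer than $c_1\Psi$ queries are answered at level $i$ with probability at most $1/4$. By Markov's inequality, with probability at least $2/3$ this happens at fewer than $3T/4$ levels. The simulation then answers at least
\[
N=\lceil c_1\Psi T/4\rceil\le d^2
\]
queries.

The simulation does not use $z_l$ while its level is at most $l$. For a fixed $y_l$, the inequality $\rho_l<1/2$ implies $y_l\ne0$ and $\overline{y_l}^\top z_l>1/\sqrt2$. By (F4), the probability that a given query is answered at a level at most $l$ and has $\rho_l<1/2$ is at most $e^{-n/4}$. So one of the first $N$ queries is lucky with probability at most $NTe^{-n/4}\le0.1$.

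With probability at least $2/3-0.1>1/2$, the first $N$ query points of the actual interaction therefore all satisfy $\|\nabla F\|>\omega/3$.

Finally, let
\[
f(X)=\frac{L\lambda^2}{L_0}F(X/\lambda),\qquad\lambda=\frac{3L_0\epsilon}{\omega L}.
\]
This function is $L$-smooth, and $\nabla f(X)=(3\epsilon/\omega)\nabla F(X/\lambda)$, so the same priors apply. Its initial gap is at most $9L_0\Delta_0T\epsilon^2/(\omega^2L)$, which is at most $\Delta$ for small $c_2$. With probability at least $1/2$, none of the first $N$ query points is $\epsilon$-stationary. Since $T\ge c_2L\Delta/(2\epsilon^2)$, the theorem follows. \qed

\end{document}
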